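# Minimizing Scaling-invariant Functions with Large Populations: the Optimal Number of Generations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many generations a comparison-based algorithm needs to minimize a scaling-invariant function on $\mathbb R^n$ when it ranks a polynomially large population of $\lambda$ points per generation. We consider Borel functions whose sublevel sets lie between two balls, centered at the optimum, with ratio of radii at most $\kappa$. Neither convexity nor continuity is assumed. For large $n$, $\kappa\ge n$ and $\kappa^{630}\le\lambda\le e^{\sqrt n}$, the minimax number of generations needed to locate an optimum in the unit ball to accuracy $\varepsilon\le1/4$ is, up to absolute constant factors,
$$\Big(\frac{n\log^2\kappa}{\log\lambda}\Big)^{1/3}+\frac{\log(1/\varepsilon)}{\log\lambda}.$$
The lower bound already holds for norms. The upper bound rests on a form of Euler's homogeneous function theorem that turns comparisons into exact linear equations for the optimum.

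**Keywords:** scaling-invariant function · comparison-based optimization · parallel complexity · linear convergence

## 1 Introduction

A function $f:\mathbb R^n\to\mathbb R$ is called scaling-invariant (SI) about $x^\star$ when
$$f(x^\star+x)\le f(x^\star+y)\iff f(x^\star+\rho x)\le f(x^\star+\rho y)\tag{1}$$
for all $x,y\in\mathbb R^n$ and $\rho>0$. Toure, Gissler, Auger and Hansen [18] proved that a continuous SI function is an increasing transformation of a positively homogeneous function centered at $x^\star$. Their motivation was the theory of evolution strategies, which sample and rank a population of $\lambda$ points in each generation.

On SI functions, the normalized state of such an algorithm is a Markov chain [1]. This has led to proofs of linear behavior on continuously differentiable SI functions [17], and of a positive convergence rate on quadratic functions for suitable parameters [7]. These analyses leave open what scaling-invariance alone is worth. Does it allow fast linear convergence without smoothness or convexity, and how long does it take to learn enough about the level sets?

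We answer both questions for polynomially large populations. The points of a generation can be evaluated in parallel, so we count generations, as in [6]. Consider the Borel SI functions whose sublevel sets lie between two balls centered at $x^\star$ with ratio of radii at most $\kappa$. Every continuous SI function with a unique argmin is of this kind for some $\kappa$. Assume $\|x^\star\|\le1$ and set
$$\tau=\Big(\frac{n\log^2\kappa}{\log\lambda}\Big)^{1/3}.\tag{2}$$

For $n\ge5$, $\kappa\ge\max\{n,50\}$ and $\lambda\ge\kappa^{630}$, we give an algorithm that adapts its sampling distribution during $O(\tau+\log\kappa)$ generations. With probability at least $1-1/\kappa$, it then converges linearly, gaining a fixed power of $\lambda$ per generation (Theorem 4.1). If also $n\ge200$, $\lambda\le e^{\sqrt n}$ and $\varepsilon\le1/4$, its total cost $O(\tau+\log(1/\varepsilon)/\log\lambda)$ is optimal up to an absolute constant (Theorem 5.1). When $\kappa$ and $\lambda$ are fixed powers of $n$ in this range, the optimal number of generations is therefore
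$$\Theta\Big((n\log n)^{1/3}+\frac{\log(1/\varepsilon)}{\log n}\Big).$$
The exponent $630$ is not optimized. The result identifies the complexity of the problem and does not propose a practical method.

The closest earlier algorithm is that of Lee and Valiant [14]. It minimizes star-convex functions, including nonnegative positively homogeneous functions of degree one, in polynomial time and with only a polylogarithmic dependence on their range. It uses function values and a long sequence of cuts. Recent guarantees for comparison oracles such as [16] assume convexity and regularity.

For nonsmooth *convex* members of our class, with gradients available, restarting the parallel methods of [3, 12] takes $\tilde O(n^{1/3}\kappa^{2/3}\log(1/\varepsilon))$ rounds. Cutting planes take $\tilde O(n\log(1/\varepsilon))$ rounds. In our bound, $\kappa$ enters through its logarithm, and the accuracy term is added to the dimension term instead of multiplying it. For general Lipschitz convex functions queried on the unit ball, about $\sqrt n$ rounds are necessary even for accuracy of order $n^{-1/4}$ [3].

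Several ingredients have precedents. Jacobson and Oksman [11] used Euler's identity as a linear equation for the minimizer, with exact gradients. Nested Gaussians, and derivatives with respect to their mean and width, are central in [14]. Stretching a distribution along flat directions is the principle of [8, 10], and log-determinant potentials are standard [9]. Our step-size rule backtracks as in noisy search [5]. The lower bounds adapt the counting argument of [6] and the hidden-chain constructions of [2, 13, 15].

The new steps are an exact Euler equation for comparisons whose coefficients approximate a gradient field (Section 3), and a procedure that makes these equations nondegenerate in $O(\tau+\log\kappa)$ generations without using convexity (Section 4).

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random variable or vector. Symmetric matrices are ordered by $\preceq$, and $A_+$ is the positive part of $A$. The vectors $Z,Z'$ are independent with law $\mathcal N(0,I)$. Logarithms are natural unless a base is shown. A function $p$ is PH$_1$ if $p(\rho x)=\rho p(x)$ for all $x$ and all $\rho>0$.

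## 2 Preliminaries

For $\kappa\ge1$, let $\mathcal F(n,\kappa)$ be the set of Borel functions $f$ that are SI about some point $x^\star$ and satisfy
$$\kappa\|x\|<\|y\|\implies f(x^\star+x)<f(x^\star+y).\tag{3}$$
Membership depends only on the order induced by $f$, and $x^\star$ is the unique argmin. Condition (3) can replace continuity in the representation theorem of [18].

**Proposition 2.1.** *A function $f$ belongs to $\mathcal F(n,\kappa)$ if and only if $f(x)=\varphi(p(x-x^\star))$, where $\varphi$ is strictly increasing on $[0,\infty)$ and $p$ is a Borel PH$_1$ function with*
$$\|y\|\le p(y)\le\kappa\|y\|\quad\text{for all }y.\tag{4}$$

*Proof.* Such a composite clearly satisfies (1) and (3). For the converse, take $x^\star=0$. If $y\ne0$, $0<t<1$ and $f(ty)\ge f(y)$, then (1) gives $f(t^jy)\ge f(y)$ for all $j$, contradicting (3). Hence $f$ is strictly increasing on every ray.

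Fix a unit vector $u$. Let $\varphi(t)=f(tu)$ and $p(y)=\sup\{t\ge0:\varphi(t)\le f(y)\}$. By (3), $p$ is finite and positive away from $0$, and by (1) it is PH$_1$. The monotone function $\varphi$ has a continuity point $t_0>0$, and $p(y)=t_0$ implies $f(y)=\varphi(t_0)$. Scaling this equality gives $f=\varphi\circ p$. In particular $p$ is Borel.

Finally, (3) shows that the supremum of $p$ on the unit sphere is at most $\kappa$ times its infimum. Dividing $p$ by this infimum and reparametrizing $\varphi$ gives (4). ∎

By [18, Theorem 3.1], every continuous SI function with a unique argmin belongs to some $\mathcal F(n,\kappa)$. The $\ell^{1/2}$ quasi-norm has $\kappa=n^{3/2}$. The class also contains $\|x\|\,\theta(x/\|x\|)$ for an arbitrary Borel function $\theta$ with values in $[1,\kappa]$.

A *$\lambda$-algorithm* chooses $\lambda$ points of $\mathbb R^n$ in each generation and receives their ranking under $f$, including ties. The points and the final output are measurable functions of the earlier rankings and of a random seed. Points may lie anywhere and may be resubmitted.

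We denote by $T(n,\kappa,\lambda,\varepsilon)$ the least $T$ for which some $\lambda$-algorithm with $T$ generations outputs a point within distance $\varepsilon$ of $x^\star$ with probability at least $2/3$, for every $f\in\mathcal F(n,\kappa)$ with $\|x^\star\|\le1$.

## 3 Euler's Theorem for Comparisons

A continuously differentiable SI function has a constant value of $\nabla f(x)\cdot(x-x^\star)$ on each level set [18, Section 4.5]. This section develops a counterpart that needs no derivatives and can be observed through comparisons.

### 3.1 A Linear Equation for the Reference Point

Fix $L>1$, and let $R$ be uniform on $[1/L,L]$ and independent of $Z,Z'$. Note that $\mathbb E R^{-2}=1$. Given a mean $m$, a step-size $\sigma>0$ and an offset $a\in\mathbb R^n$, one comparison yields
$$\begin{aligned}
\chi&=\mathbf 1\{f(m+\sigma(a+Z))>f(m+\sigma RZ')\},\\
\xi&=(L-L^{-1})\,\chi\,(Z+Z'/R),\\
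\zeta&=(L-L^{-1})\,\chi\,(a\cdot Z+\|Z\|^2+\|Z'\|^2-2n).
\end{aligned}\tag{5}$$
Since $0\le\chi\le1$,
$$\mathbb E\|\xi\|^2\le2nL^2,\qquad\mathbb E\zeta^2\le L^2(\|a\|^2+4n).\tag{6}$$

Let $d=(m-x^\star)/\sigma$ be the normalized error. By (1),
$$\chi=\mathbf 1\{f(x^\star+d+a+Z)>f(x^\star+d+RZ')\}.$$
We can therefore write $g(d,a)=\mathbb E\xi$ and $h(d,a)=\mathbb E\zeta$.

**Proposition 3.1.** *For every Borel function that is SI about $x^\star$, and all $d,a\in\mathbb R^n$,*
$$g(d,a)\cdot d+h(d,a)=0.$$

*Proof.* Condition on $R$. By (1), the probability that
$$f(x^\star+\rho(d+a+Z))>f(x^\star+\rho(d+RZ'))$$
does not depend on $\rho$. It is the integral of a fixed Borel indicator against the density of $\mathcal N(\rho(d+a),\rho^2I)\otimes\mathcal N(\rho d,\rho^2R^2I)$. At $\rho=1$, the logarithmic derivative of this density in $\rho$ is
$$Z\cdot(d+a+Z)+Z'\cdot(d/R+Z')-2n.$$
Differentiating under the integral and averaging over $R$ proves the claim. ∎

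### 3.2 The Coefficients as a Gradient Field

To solve these equations, we need offsets $a$ whose coefficients $g(d,a)$ span $\mathbb R^n$. We show that for small $d$ the coefficients are close to the gradient of a single function. This is the purpose of the uniform law of $R$.

Let $n\ge5$ and $f\in\mathcal F(n,\kappa)$, and take $p$ from Proposition 2.1. Define
$$w(a)=\mu\,\mathbb E\,p(a+Z)-b\cdot a,\qquad \mu=\mathbb E\frac1{p(Z')},\qquad b=\mathbb E[Z'\log p(Z')].$$
The function $w$ is smooth and its derivatives have polynomial growth. It is used only in the analysis. Jensen's inequality and (4) give $\mu\ge1/(\kappa\sqrt n)$.

**Lemma 3.1.** *With $\alpha(a)=\kappa^2(\|a\|^2+n+2)$, we have*
$$\|\nabla w(a)\|^2\le9\alpha(a),\qquad\|g(d,a)-\nabla w(a)\|\le\frac{4\alpha(a)}L+2L\|d\|.$$

*Proof.* Put $s=p(a+Z)/p(Z')$. By independence and $\mathbb EZ'=0$,
$$\nabla w(a)=\mathbb E[sZ+(\log s)Z'].$$
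We use three standard bounds on chi-square variables:
$$\mathbb E\|a+Z\|^4\le(\|a\|^2+n+2)^2,\qquad\mathbb E\|Z'\|^{-4}\le1,\qquad\mathbb E\|a+Z\|^{-2}\le\mathbb E\|Z\|^{-2}\le1.$$
Together with (4), they give $\|s^2\|_2\le\alpha$, $\|s\|_2\le\sqrt\alpha$ and $\|1/s\|_2\le\sqrt\alpha$. For any scalar variable $X$ we have $\|\mathbb E[XZ]\|\le\|X\|_2$, and likewise for $Z'$. Since $|\log s|\le s+1/s$, the first claim follows.

At $d=0$ we have $\chi=\mathbf 1\{R<s\}$. Let $\bar s$ be the projection of $s$ onto $[1/L,L]$. Integrating over $R$ and using $\mathbb EZ=\mathbb EZ'=0$ gives
$$g(0,a)=\mathbb E[\bar sZ+(\log\bar s)Z'].$$
Now $|s-\bar s|\le(s^2+1)/L$ and $|\log s-\log\bar s|\le(s+1/s)/L$. Hence $\|g(0,a)-\nabla w(a)\|\le4\alpha/L$.

Finally, $g(d,a)$ is the gradient in $d$ of $(L-L^{-1})\mathbb E\chi$. The second derivative of this function along a unit vector $u$ is
$$(L-L^{-1})\,\mathbb E\big[\chi\big((u\cdot(Z+Z'/R))^2-(1+R^{-2})\big)\big].$$
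Both nonnegative terms in the inner difference have mean $2$. The Hessian thus has norm at most $2L$, and $\|g(d,a)-g(0,a)\|\le2L\|d\|$. ∎

### 3.3 The Information in One Generation

From here to the end of Section 4, we assume $n\ge5$, $\kappa\ge\max\{n,50\}$, $\lambda\ge\kappa^{630}$ and $f\in\mathcal F(n,\kappa)$. We fix
$$M=\lambda^{1/63}\ge\kappa^{10},\qquad L=M^6,\qquad N=\lfloor\lambda/4\rfloor\ge M^{62}.$$

A distribution $\pi$ is *admissible* if it is a mixture of centered Gaussians with covariances $\preceq2\kappa^4I$. For $a\sim\pi$, define
$$J=\mathbb E[g(d,a)g(d,a)^\top],\qquad q=\mathbb E[g(d,a)h(d,a)],\qquad\Gamma_\pi=\mathbb E[\nabla w(a)\nabla w(a)^\top].$$
Proposition 3.1 gives, for every $d$,
$$Jd+q=0.\tag{7}$$

A *generation with parameters $(m,\sigma,\pi)$* draws independent offsets $a_1,\dots,a_N$ from $\pi$. For each $a_i$, it performs (5) twice with fresh random variables, obtaining $(\xi_i,\zeta_i)$ and $(\tilde\xi_i,\tilde\zeta_i)$. It returns
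$$\hat J=\frac1{2N}\sum_i(\xi_i\tilde\xi_i^\top+\tilde\xi_i\xi_i^\top),\qquad\hat q=\frac1N\sum_i\xi_i\tilde\zeta_i.$$
This uses $4N\le\lambda$ points. We call the generation *accurate* if $\|\hat J-J\|\le M^{-18}$ and $\|\hat q-q\|\le M^{-18}$.

**Proposition 3.2.** *Let $\pi$ be admissible.*

*(i) For every $d$, the generation is accurate with probability at least $1-1/M$.*

*(ii) We have $\|\Gamma_\pi\|\le M$. If the generation is accurate and $\|d\|\le M^{-11}$, then $\|\hat J-\Gamma_\pi\|\le M^{-4}$.*

*Proof.* The estimators are unbiased, and $\mathbb E\|a\|^2\le2\kappa^5$. By (6),
$$\mathbb E\big[\|\hat J-J\|_F^2+\|\hat q-q\|^2\big]\le\frac{L^4\big(4n^2+2n(2\kappa^5+4n)\big)}N\le\frac{M^{25}}N\le M^{-37}.$$
Markov's inequality proves (i).

Admissibility gives $(\mathbb E\|a\|^4)^{1/2}\le3\kappa^5$, hence $\|\alpha(a)\|_2\le4\kappa^7$. By Lemma 3.1, $\mathbb E\|\nabla w(a)\|^2\le36\kappa^7\le M$. If $\|d\|\le M^{-11}$, the same lemma gives $\|g(d,a)-\nabla w(a)\|_2\le3M^{-5}$. Therefore
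$$\|J-\Gamma_\pi\|\le6M^{-9/2}+9M^{-10}\le M^{-4}/2,$$
and (ii) follows. ∎

## 4 Linear Convergence after a Short Adaptation Phase

Section 4.2 finds an admissible $\pi$ for which $\Gamma_\pi$ is nondegenerate. Section 4.3 then solves (7) repeatedly at decreasing scales.

The adaptation enlarges a Gaussian by a factor $1+\delta$ in the directions where little gradient has been observed. We show that such a step either barely changes the mean of $w$ or reveals about $\delta^{-2}\log\lambda$ new directions. The growth of $p$ limits the first case to $O(\log\kappa/\delta)$ steps. The dimension limits the second to $O(n\delta^2/\log\lambda)$ steps. Balancing the two gives $\tau$.

### 4.1 Low-rank Changes of Covariance

For $\Sigma\succ0$, write $W(\Sigma)=\mathbb E\,w(Y)$ with $Y\sim\mathcal N(0,\Sigma)$, and $\Gamma(\Sigma)=\Gamma_{\mathcal N(0,\Sigma)}$. Let $\partial_DW$ be the derivative of $W$ in the direction of a symmetric matrix $D$. The next lemma bounds this derivative using gradients observed at a different covariance. The loss depends on the rank of the difference.

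**Lemma 4.1.** *Let $0<\delta\le1/2$ and $k,v>0$. Suppose that $0\prec\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$, that $\operatorname{rank}(\Sigma'-\Sigma)\le k$, and that $0\preceq vD\preceq\Sigma'$. Then*
$$|\partial_DW(\Sigma')|^2\le\frac{n\,e^{k\delta^2}}{2v}\operatorname{tr}(D\,\Gamma(\Sigma)).$$

*Proof.* Let $\mathbb E_\Sigma$ denote expectation over $Y\sim\mathcal N(0,\Sigma)$. The heat equation and Gaussian integration by parts give
$$\partial_DW(\Sigma')=\tfrac12\mathbb E_{\Sigma'}\operatorname{tr}(D\nabla^2w(Y))=\tfrac12\mathbb E_{\Sigma'}\big[\nabla w(Y)^\top D\Sigma'^{-1}Y\big].$$
Let $\Lambda$ be the density of $\mathcal N(0,\Sigma')$ with respect to $\mathcal N(0,\Sigma)$. By Cauchy–Schwarz,
$$|\partial_DW(\Sigma')|^2\le\tfrac14\operatorname{tr}(D\,\Gamma(\Sigma))\;\mathbb E_\Sigma\big[\Lambda(Y)^2\|D^{1/2}\Sigma'^{-1}Y\|^2\big].\tag{8}$$

Choose linear coordinates in which $\Sigma=I$ and $\Sigma'=\operatorname{diag}(1+t_i)$. Here $0\le t_i\le\delta$, and at most $k$ of the $t_i$ are nonzero. Multiplying out the densities shows that $\Lambda^2\,\mathcal N(0,\Sigma)=c\,\mathcal N(0,\Sigma'')$, where
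$$c=\prod_i(1-t_i^2)^{-1/2}\le e^{k\delta^2},\qquad\Sigma''=\operatorname{diag}\Big(\frac{1+t_i}{1-t_i}\Big)\preceq2\Sigma'.$$
These two inequalities do not depend on the coordinates. The last expectation in (8) is therefore at most $2e^{k\delta^2}\operatorname{tr}(D\Sigma'^{-1})\le2ne^{k\delta^2}/v$. ∎

### 4.2 Adaptation of the Sampling Distribution

Assume $\|x^\star\|\le1$ and set
$$\delta=\min\Big\{\frac12,\Big(\frac{\log\kappa\,\log M}n\Big)^{1/3}\Big\},\qquad k=\frac{\log M}{\delta^2},\qquad T_1=2+\frac{5\log\kappa}\delta+\frac{5n}k.$$
Since $\log\lambda=63\log M$ and $63^{1/3}<4$,
$$T_1\le2+10\log\kappa+40\tau\le\kappa^2.\tag{9}$$

During adaptation we keep $m=0$ and $\sigma=M^{11}$, so that $\|d\|\le M^{-11}$. To *measure* $\pi$ means to run one generation with $\pi$ and form $G=(\hat J+M^{-4}I)_+$.

**Adaptation phase.** Measure $\mathcal N(0,I)$. Set $A=I+M^3G$, $C=I$ and $v=1$. While $v<\kappa^4$, repeat the following steps.

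1. Let $P=A^{-1}$. Let $\pi$ be the mixture of the laws $\mathcal N(0,C+rP)$, where $r=\delta v$ with probability $1/2$ and $r$ is uniform on $[0,\delta v]$ otherwise.
2. Measure $\pi$ and let $A^+=A+M^3G$.
3. If $\det A^+\le M^k\det A$, make a *move*: replace $C$ by $C+\delta vP$, and then $v$ by $(1+\delta)v$.
4. In either case, replace $A$ by $A^+$.

Stop in any event after $\lfloor T_1\rfloor$ generations. Return the uniform mixture $\bar\pi$ of all measured distributions.

**Proposition 4.1.** *The distribution $\bar\pi$ is admissible. With probability at least $1-\kappa^{-8}$, it satisfies $\Gamma_{\bar\pi}\succeq2M^{-4}I$.*

*Proof.* The matrix $A$ is nondecreasing and $A\succeq I$. By induction,
$$vA^{-1}\preceq C\preceq vI.\tag{10}$$
Hence every measured distribution is admissible. By Proposition 3.2 and (9), all generations are accurate with probability at least $1-\kappa^2/M\ge1-\kappa^{-8}$. We work on this event, where each measurement satisfies
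$$\Gamma_\pi\preceq G\preceq\Gamma_\pi+2M^{-4}I.\tag{11}$$

*Part 1: the loop ends with $v\ge\kappa^4$.* By (9) and (11), we always have $\|A\|\le1+\kappa^2M^3(M+1)\le M^5$. An iteration without a move multiplies $\det A$ by more than $M^k$, so there are at most $5n/k$ such iterations.

As long as $v<\kappa^4$, the number of moves is less than $4\log\kappa/\log(1+\delta)\le5\log\kappa/\delta$. Thus $v<\kappa^4$ implies that fewer than $T_1-1$ generations have been used. The cap on the number of generations therefore does not interrupt the loop.

*Part 2: a move barely changes $W(C)$.* At the start of each iteration,
$$\Gamma(C)\preceq2M^{-3}A.\tag{12}$$
Initially this follows from (11). After a move, it holds because the new law $\mathcal N(0,C)$ has weight $1/2$ in the distribution just measured. Without a move, $C$ is unchanged and $A$ increases.

Consider a move and put $H=M^3P^{1/2}GP^{1/2}$. Then $\det(I+H)\le M^k$, so $H$ has at most $k$ eigenvalues larger than $M$. Let $\Pi$ be the orthogonal projector onto the corresponding eigenvectors. Split $P=P_1+P_2$ with
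$$P_1=P^{1/2}\Pi P^{1/2},\qquad P_2=P^{1/2}(I-\Pi)P^{1/2}.$$
Let $\bar\Gamma$ be the average of $\Gamma(C+rP)$ over $r\in[0,\delta v]$. By (11), $\bar\Gamma\preceq2G$. Using (12) and the definition of $\Pi$, we obtain
$$\operatorname{tr}(P_1\Gamma(C))\le2nM^{-3},\qquad\operatorname{tr}(P_2\bar\Gamma)\le2M^{-3}\operatorname{tr}((I-\Pi)H)\le2nM^{-2}.\tag{13}$$

We go from $C$ to $C+\delta vP$ along two segments, each parametrized by $r\in[0,\delta v]$. On each, we apply Lemma 4.1 as follows.

- On the first, $\Sigma'=C+rP_1$, $\Sigma=C$ and $D=P_1$.
- On the second, $\Sigma'=C+\delta vP_1+rP_2$, $\Sigma=C+rP$ and $D=P_2$.

The difference $\Sigma'-\Sigma$ is $rP_1$ on the first segment and $(\delta v-r)P_1$ on the second. In both cases it has rank at most $k$, and by (10) it lies between $0$ and $\delta C\preceq\delta\Sigma$. Also $vD\preceq C\preceq\Sigma'$. So the lemma applies, with $e^{k\delta^2}=M$.

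By (13), the average of $|\partial_DW|^2$ over each segment is at most $n^2/(Mv)$. Integrating over both segments gives
$$|W(C+\delta vP)-W(C)|\le2n\delta\sqrt{v/M}.$$
Since $\delta\sqrt v\le3\big(\sqrt{(1+\delta)v}-\sqrt v\big)$, the sum over all moves telescopes. The final values of $C$ and $v$ satisfy
$$W(C)\le W(I)+6n\sqrt{v/M}.\tag{14}$$

*Part 3: every direction has been observed.* The linear term of $w$ has mean zero under a centered Gaussian. Hence $W(C)=\mu\,\mathbb E\,p(Y+Z)$, with $Y\sim\mathcal N(0,C)$ independent of $Z$. In particular, $W(I)\le\mu\kappa\sqrt{2n}$.

Let $\beta$ be the smallest eigenvalue of the final $A$, with unit eigenvector $u$. By (4) and (10),
$$W(C)\ge\mu\,\mathbb E|u\cdot(Y+Z)|\ge\tfrac34\mu\sqrt{v/\beta}.$$
Insert these bounds in (14) and divide by $\mu\sqrt v$. Since $v\ge\kappa^4$ and $1/\mu\le\kappa\sqrt n$,
$$\frac3{4\sqrt\beta}\le\sqrt{\frac2\kappa}+\frac{6\kappa^{5/2}}{\sqrt M}\le\frac25.$$
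Thus $A\succeq3I$. If $T\le\kappa^2$ generations were used, (11) gives
$$3I\preceq A\preceq I+M^3T\,\Gamma_{\bar\pi}+(2T/M)I.$$
As $2T\le M$, we conclude that $\Gamma_{\bar\pi}\succeq M^{-3}T^{-1}I\succeq2M^{-4}I$. ∎

### 4.3 Linear Convergence

Scaling-invariance allows us to reuse $\bar\pi$ at every scale. Moreover, (7) holds for every $d$. A well-conditioned $\hat J$ therefore gives a reliable estimate of $d$ even after an earlier generation has failed, and this lets the algorithm recover from errors.

**Convergence phase.** Start from $m_0=0$ and $\sigma_0=M^{11}$. At time $t$, run a generation with parameters $(m_t,\sigma_t,\bar\pi)$. *Accept* it if $\hat J\succeq M^{-4}I$ and the vector $\hat d=-\hat J^{-1}\hat q$ satisfies $\|\hat d\|\le2M^{-11}$. Set
$$(m_{t+1},\sigma_{t+1})=\begin{cases}(m_t-\sigma_t\hat d,\ \sigma_t/M)&\text{if it is accepted},\\(m_t,\ M\sigma_t)&\text{otherwise}.\end{cases}$$

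**Proposition 4.2.** *Let $\|x^\star\|\le1$, and let $\bar\pi$ be admissible with $\Gamma_{\bar\pi}\succeq2M^{-4}I$. With probability at least $1-\kappa^{-2}$, we have $\|m_t-x^\star\|\le M^{3-t/2}$ for all $t\ge0$.*

*Proof.* Let $\omega=M^{-11}$ and $d_t=(m_t-x^\star)/\sigma_t$. Define
$$\Psi_t=\max\{0,\log_M(M^{12}\|d_t\|)\},\qquad\Phi_t=\log_M\sigma_t+2\Psi_t.$$
Then $\Phi_0\le13$ and $\|m_t-x^\star\|\le M^{\Phi_t-12}$.

Suppose that generation $t$ is accurate and $\hat J\succeq M^{-4}I$. By (7),
$$\hat d-d_t=-\hat J^{-1}\big((\hat q-q)+(\hat J-J)d_t\big),$$
and so
$$\|\hat d-d_t\|\le M^{-14}(1+\|d_t\|)\le M^{-2}\max\{\|d_t\|,\omega\}.\tag{15}$$
We distinguish three cases.

*The generation is accurate and accepted.* By (15), $\|d_{t+1}\|\le M^{-1}\max\{\|d_t\|,\omega\}$. Hence $\Psi_{t+1}\le\Psi_t$ and $\Phi_{t+1}\le\Phi_t-1$.

*The generation is accurate and not accepted.* If $\|d_t\|\le\omega$, Proposition 3.2(ii) would give $\hat J\succeq M^{-4}I$, and (15) would give $\|\hat d\|\le2\omega$. The generation would then be accepted. So $\|d_t\|>\omega$, that is, $\Psi_t>1$. It follows that $\Psi_{t+1}=\Psi_t-1$ and $\Phi_{t+1}=\Phi_t-1$.

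*The generation is not accurate.* If it is accepted, then
$$\|d_{t+1}\|\le M(\|d_t\|+2\omega)\le M^3\max\{\|d_t\|,M^{-12}\},$$
so $\Phi_{t+1}\le\Phi_t+5$. Otherwise $\Phi_{t+1}\le\Phi_t+1$.

Let $B_t$ be the number of inaccurate generations among the first $t$. The three cases give $\Phi_t\le13-t+6B_t$. By Proposition 3.2(i), $2^{-t}M^{B_t}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $\kappa^2$ with probability at least $1-\kappa^{-2}$. On this event, for every $t$,
$$\|m_t-x^\star\|\le M^{1-t+6B_t}\le M\kappa^{12}(64/M)^t\le M^{3-t/2}.\qquad∎$$

Running the two phases in sequence gives the upper bound.

**Theorem 4.1.** *Let $n\ge5$, $\kappa\ge\max\{n,50\}$ and $\lambda\ge\kappa^{630}$. There is a $\lambda$-algorithm, depending only on $(n,\kappa,\lambda)$, with the following property. For every $f\in\mathcal F(n,\kappa)$ with $\|x^\star\|\le1$, it spends at most $2+10\log\kappa+40\tau$ generations on adaptation. With probability at least $1-1/\kappa$, its iterates after $t$ further generations satisfy*
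$$\|m_t-x^\star\|\le\lambda^{(6-t)/126}\qquad\text{for all }t\ge0.$$

*Proof.* Combine (9) with Propositions 4.1 and 4.2, and use $M=\lambda^{1/63}$. ∎

## 5 Lower Bounds

We now show that both terms of the upper bound are necessary. All hard functions in this section are translates of norms.

### 5.1 The Cost of Accuracy

The first bound follows from the sign-pattern argument of Fournier and Teytaud [6]. We include the proof for our model.

**Proposition 5.1.** *For $\kappa\ge1$, $\lambda\ge2$ and $0<\varepsilon\le1/4$,*
$$T(n,\kappa,\lambda,\varepsilon)\ge\frac{\log(1/\varepsilon)}{4\log\lambda}.$$

*Proof.* Take $f(x)=\|x-x^\star\|$ with $x^\star$ uniform in the unit ball, and fix the seed of the algorithm. The ranking of $\lambda$ given points is determined by the position of $x^\star$ relative to at most $\binom\lambda2$ hyperplanes. These cut $\mathbb R^n$ into at most $\lambda^{2n}$ open cells.

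Outside a null set of $x^\star$, an algorithm with $T$ generations thus has at most $\lambda^{2nT}$ possible outputs. It succeeds with probability at most $(\lambda^{2T}\varepsilon)^n$. Success probability $2/3$ requires $\lambda^{2T}\ge2/(3\varepsilon)\ge\varepsilon^{-1/2}$. ∎

### 5.2 The Cost of Adaptation

Nemirovski's construction [15] hides a sequence of vectors behind additive gaps. These gaps become negligible at distant query points, which our model allows. We instead hide subspaces behind multiplicative gaps, which persist at every scale.

**Proposition 5.2.** *Let $n\ge200$, $n\le\kappa\le\lambda\le e^{\sqrt n}$ and $0<\varepsilon\le1/4$. Then $T(n,\kappa,\lambda,\varepsilon)\ge\tau/400$. This remains true if the algorithm receives exact function values.*

*Proof.* An algorithm with no generation fails by Proposition 5.1. Consider one with $1\le T\le\tau/400$ generations, and set
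$$\gamma=\frac12\Big(\frac{\log\kappa\,\log\lambda}n\Big)^{1/3}\le\frac12,\qquad k=\Big\lfloor\frac n{2T}\Big\rfloor,\qquad c_i=\kappa e^{-2\gamma(i-1)}.$$
We have $\tau=\log\kappa/(2\gamma)\le\sqrt n$, and hence $k\ge n/(4T)\ge100n/\tau$. It follows that
$$k\gamma^2\ge25\log\lambda,\qquad c_T\ge\kappa^{399/400}\ge\sqrt{3n}.\tag{16}$$

Choose mutually orthogonal $k$-dimensional subspaces $V_1,\dots,V_T$ uniformly at random, with orthogonal projectors $\Pi_i$. Let $E_t=(V_1+\dots+V_t)^\perp$, with projector $Q_t$, and $E_0=\mathbb R^n$. Choose $x^\star$ independently and uniformly on the unit sphere. The objective is $f(x)=p(x-x^\star)$, where
$$p(y)=\max\Big\{\|y\|,\ \max_{i\le T}c_i\|\Pi_iy\|\Big\}.$$
This is a norm satisfying (4).

Consider a modified run in which generation $t$ is answered with the values of $p_t(x-x^\star)$, where $p_t(y)=\max_{i\le t}c_i\|\Pi_iy\|$. In this run, the points of generation $t$ depend only on the seed, on $x^\star$ and on $V_1,\dots,V_{t-1}$. Conditionally on these, each $V_j$ with $j\ge t$ is uniformly distributed among the $k$-dimensional subspaces of $E_{t-1}$.

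We apply Lemma A.1, (16) and a union bound over at most $T^2\lambda$ events. With probability at least $1-2T^2\lambda^{-3}\ge1-2/\lambda$, for every $t$, every point $x$ of generation $t$ and every $j\ge t$, the vector $y=x-x^\star$ satisfies
$$(1-\gamma)\frac{k\|Q_{t-1}y\|^2}{\dim E_{t-1}}\le\|\Pi_jy\|^2\le(1+\gamma)\frac{k\|Q_{t-1}y\|^2}{\dim E_{t-1}}.$$
Since $(1+\gamma)/(1-\gamma)\le e^{4\gamma}$, this gives $c_j\|\Pi_jy\|\le c_t\|\Pi_ty\|$ for $j>t$. Together with (16), it also gives
$$\|y\|^2\le\sum_{i<t}\|\Pi_iy\|^2+2n\|\Pi_ty\|^2\le3n\max_{i\le t}\|\Pi_iy\|^2\le p_t(y)^2.$$
Hence $p(y)=p_t(y)$ at all these points. On this event, the modified run coincides with the true run, by induction on $t$.

Replacing $x^\star$ by $x^\star-2Q_Tx^\star$ changes neither the law of the instance nor the modified run. If $\|Q_Tx^\star\|>1/4$, the output is within distance $1/4$ of at most one of these two points. Since $\dim E_T\ge n/2$, Lemma A.1 with deviation $1/2$ gives $\mathbb P(\|Q_Tx^\star\|\le1/4)\le2e^{-n/48}$.

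The true run therefore succeeds with average probability at most
$$\tfrac12+2e^{-n/48}+2/\lambda<\tfrac23.$$
So its success probability is below $2/3$ on some instance. ∎

### 5.3 The Optimal Number of Generations

The bounds match in their common range of validity, which is nonempty for all sufficiently large $n$.

**Theorem 5.1.** *Let $n\ge200$, $\kappa\ge n$, $\kappa^{630}\le\lambda\le e^{\sqrt n}$ and $0<\varepsilon\le1/4$. With $\tau$ as in (2),*
$$\frac1{404}\Big(\tau+\frac{\log(1/\varepsilon)}{\log\lambda}\Big)\le T(n,\kappa,\lambda,\varepsilon)\le126\Big(\tau+\frac{\log(1/\varepsilon)}{\log\lambda}\Big).$$
*The lower bound also holds when the class is restricted to translates of norms satisfying (4).*

*Proof.* The lower bound combines Propositions 5.1 and 5.2. By Theorem 4.1,
$$9+10\log\kappa+40\tau+126\,\frac{\log(1/\varepsilon)}{\log\lambda}$$
generations suffice. Since $\log\kappa\,\log\lambda\le n$, we have $\tau\ge\log\kappa>5$. The first three terms thus sum to at most $52\tau$. ∎

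## 6 Summary and Conclusion

In the range of Theorem 5.1, the cost of minimizing an SI function splits into two parts. About $(n\log^2\kappa/\log\lambda)^{1/3}$ generations are needed to find a sampling distribution that detects a displacement of the optimum in every direction. This cost is paid once, because the same distribution works at every scale. Each later generation gains on the order of $\log\lambda$ digits on average. Up to an absolute constant, discontinuous and nonconvex SI functions cost no more generations in the worst case than norms with the same $\kappa$.

The method requires a population that is a high power of $\kappa$, a known bound on $\kappa$, and query points polynomially far from the unit ball. It does not establish convergence of standard evolution strategies. We do not know the optimal number of generations when $\kappa$ is much smaller than $n$, or when the population is only polynomial in $n$ and $\log\kappa$. Proposition 3.1 holds in both regimes, but a different adaptation phase would be needed.

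## References

1. Auger, A., Hansen, N.: Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. SIAM J. Optim. **26**(3), 1589–1624 (2016)
2. Balkanski, E., Singer, Y.: Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880 (2018)
3. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)
4. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms **22**(1), 60–65 (2003)
5. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. **23**(5), 1001–1018 (1994)
6. Fournier, H., Teytaud, O.: Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. Algorithmica **59**(3), 387–408 (2011)
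7. Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026)
8. Hansen, N., Ostermeier, A.: Completely derandomized self-adaptation in evolution strategies. Evol. Comput. **9**(2), 159–195 (2001)
9. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. **69**, 169–192 (2007)
10. Hristache, M., Juditsky, A., Polzehl, J., Spokoiny, V.: Structure adaptive approach for dimension reduction. Ann. Statist. **29**(6), 1537–1566 (2001)
11. Jacobson, D.H., Oksman, W.: An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions. J. Math. Anal. Appl. **38**, 535–552 (1972)
12. Jambulapati, A., Sidford, A., Tian, K.: Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373 (2024)
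13. Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. J. Comput. Syst. Sci. **36**(2), 225–253 (1988)
14. Lee, J.C.H., Valiant, P.: Optimizing star-convex functions. In: Proc. FOCS (2016). arXiv:1511.04466
15. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**(4), 451–463 (1994)
16. Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
17. Toure, C., Auger, A., Hansen, N.: Global linear convergence of evolution strategies with recombination on scaling-invariant functions. J. Global Optim. **86**, 163–203 (2023)
18. Toure, C., Gissler, A., Auger, A., Hansen, N.: Scaling-invariant functions versus positively homogeneous functions. J. Optim. Theory Appl. **191**, 363–383 (2021). arXiv:2101.03755

## Appendix A: Random Projections

Proposition 5.2 uses the following standard estimate.

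**Lemma A.1** ([4, Lemma 2.2]). *Let $1\le k<\nu$, let $u\in\mathbb R^\nu$ be a unit vector, and let $\Pi$ be the orthogonal projector onto a uniformly random $k$-dimensional subspace. Put $X=\nu\|\Pi u\|^2/k$. Then $\mathbb P(X\le\beta)$ for $0<\beta<1$, and $\mathbb P(X\ge\beta)$ for $\beta>1$, are at most $\exp\big(\tfrac k2(1-\beta+\log\beta)\big)$. In particular, for $0<\gamma\le1/2$,*
$$\mathbb P(|X-1|>\gamma)\le2e^{-k\gamma^2/6}.$$
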